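\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GW}{\mathsf{GW}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\mis}{\mathrm{mis}}
\newcommand{\inc}{\mathrm{inc}}
\newcommand{\vol}{\mathrm{vol}}
\renewcommand{\epsilon}{\varepsilon}

\title{Consistent Clustering via Anchored Profiles:\\ Sharp Exponents for Cluster-Then-Match}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two nearly isometric data sets are clustered separately, the partitions may fail to correspond. We determine how much of this failure is unavoidable. Two parties hold finite metric measure spaces at $1$-Gromov--Wasserstein distance at most $\epsilon$. They share a random seed, exchange $b$ bits on average, and each outputs a nearly optimal soft clustering of its own space. The inconsistency of the outputs is the minimum, over couplings, of distortion plus mislabeled mass. Consider the two-way normalized cut with an RBF kernel and a small fixed tolerance, on spaces of diameter at most one whose balls of radius $r\le1$ have mass at least of order $r^d$, where $d\ge1$. We show that the optimal worst-case expected inconsistency is
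\[
\epsilon+\Big(\frac{\epsilon}{b+1}\Big)^{\frac{d+1}{2d+1}}
\]
up to a power of $\log(1/\epsilon)$. For arbitrary weighted graphs on at most $n$ vertices, with $n$ large and $n\ge\epsilon^{-2}$, the exponent is $1/2$, up to a power of $\log n$. The upper bound needs no eigengap or cluster separation. It holds for any fixed number of clusters and any continuous function of cluster masses and block sums. With neither a shared seed nor communication, the inconsistency does not tend to zero with $\epsilon$. The results concern information only, and the protocols are not computationally efficient.
\end{abstract}

\section{Introduction}

Shapes and networks are commonly compared through their internal distances, since they seldom come with a common coordinate system or a known correspondence \cite{memoli}. Finding a correspondence between individual points is expensive. A standard shortcut is to partition each object into regions and then match the regions \cite{chowdhury,lyzinski}. This works only if the two partitions correspond to one another, and clustering is known to be unstable \cite{bendavid}.

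Samberg, Hur, Khoo and Sharon \cite{source} illustrate the difficulty with two similar human shapes that spectral clustering divides in different ways. They argue that clustering and matching should be done together, and they propose Laplacian optimal transport (LapOT) and a simultaneous clustering method built on it. As they point out, that method has no guarantee of consistency. The premise itself also raises a question. Is the failure of separate clustering a defect of particular algorithms, or does it affect all of them? If it affects all of them, how much must one object learn about the other?

We answer these questions for spaces described by pairwise distances or similarities. Suppose that the two spaces are within $\epsilon$ in the $1$-Gromov--Wasserstein distance, and that each must receive a nearly optimal two-way normalized cut. The spaces have intrinsic dimension at most $d$, in the sense of the mass condition \eqref{eq:standard}, and $d=\infty$ stands for arbitrary weighted graphs on at most $n$ vertices. Put
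\begin{equation}\label{eq:exponents}
\beta=\frac{d+1}{2d+1},\qquad \gamma=\frac{d}{d+1},\qquad\text{with } \beta=\tfrac12,\ \gamma=1 \text{ for } d=\infty .
\end{equation}
The best possible worst-case inconsistency is as follows. The last two rows hold up to logarithmic factors, and for $d=\infty$ they assume that $n$ is large and $n\ge\epsilon^{-2}$.
\begin{center}
\begin{tabular}{lll}
\hline
What the two sides share & Inconsistency & Reference\\
\hline
nothing & bounded away from $0$ & Proposition \ref{prop:noseed}\\
a random seed & $\epsilon^{\beta}$ & Corollary \ref{cor:law}\\
a random seed and $b$ bits & $\epsilon+(\epsilon/(b+1))^{\beta}$ & Corollary \ref{cor:law}\\
\hline
\end{tabular}
\end{center}
Separate clustering can therefore be made consistent, and a common source of randomness is all that it needs. It is nevertheless polynomially worse than joint clustering, which attains $O(\epsilon)$. In dimensions one, two and three its exponent is $2/3$, $3/5$ and $4/7$. Up to logarithmic factors, $\epsilon^{-\gamma}$ bits are necessary and sufficient to close the gap. The lower bound covers every way of computing and exchanging summaries, over any number of rounds.

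Section \ref{sec:setup} reviews the background and defines the model. Section \ref{sec:theory} constructs a matching under a communication budget. Section \ref{sec:rounding} turns any matching into a pair of consistent partitions, and Section \ref{sec:lower} proves the lower bounds.

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$, let $\Delta_k$ be the probability simplex in $\R^k$, and let $\Pi(a,a')$ be the set of couplings of $a$ and $a'$. We write $d_H$ for Hamming distance. The norm $\|\cdot\|_1$ is the $\ell^1$ norm for vectors and discrete laws, and the $L^1$ norm for functions on a probability space. Positive constants $c,C,C_1,\dots$ may depend on $d$, on the constant $c_0$ in \eqref{eq:standard}, and on the clustering criterion and its tolerance. They never depend on $\epsilon$, $b$ or $n$.

\section{Clustering with Limited Communication}\label{sec:setup}

\subsection{Preliminaries: Matching, Clustering, and Correlated Sampling}

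\paragraph{Gromov--Wasserstein Matching.}
A \emph{space} $X=(V,a,A)$ consists of a finite set $V$, positive weights $a$ that sum to one, and a symmetric matrix $A$ with entries in $[0,1]$. Given a second space $Y=(V',a',A')$, define \cite{memoli}
\[
\dis(\pi)=\sum_{u,v\in V}\ \sum_{u',v'\in V'}|A(u,v)-A'(u',v')|\,\pi(u,u')\pi(v,v'),\qquad
\GW(X,Y)=\min_{\pi\in\Pi(a,a')}\dis(\pi).
\]
Fix $c_0\in(0,1/12]$. For $1\le d<\infty$, the class $\cC_d$ consists of the spaces, of any size, in which $A$ is a metric and
\begin{equation}\label{eq:standard}
a(\{u:A(u,v)\le r\})\ge c_0r^d\qquad\text{for all } v\in V,\ 0<r\le1 .
\end{equation}
The class $\cC_\infty$ consists of all spaces with at most $n$ points, where $n\ge3$.

A \emph{parametrization} of $X$ is a map $x$ from a probability space $\Omega$ to $V$ whose law is $a$. Write $A^x(\omega,\tilde\omega)=A(x(\omega),x(\tilde\omega))$. If $x$ and $y$ parametrize $X$ and $Y$ on the same $\Omega$, their joint law $\pi_{x,y}$ is a coupling, and $\dis(\pi_{x,y})=\|A^x-A'^y\|_1$.

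\paragraph{Clustering Criteria.}
A \emph{labeling} is a map $Z:V\to\Delta_k$, so cluster membership may be fractional. Fix a Lipschitz function $F:[0,1]\to[0,1]$, and let $K=F(A)$, applied entrywise, be the similarity matrix. The cluster masses and block sums are
\[
p_i=\sum_v a_vZ_i(v),\qquad S_{ii'}=\sum_{u,v}a_ua_vK(u,v)Z_i(u)Z_{i'}(v).
\]
A \emph{criterion} is $\Phi(X,Z)=f(p,S)$ with $f$ continuous on $\R^k\times\R^{k\times k}$. Our main example is the \emph{normalized cut} for the RBF kernel $K=e^{-A/\sigma}$, with $\sigma>0$ fixed:
\[
\Phi=k-\sum_i S_{ii}/\vol_i,\qquad \vol_i=\sum_{i'}S_{ii'},\qquad 0/0=0 .
\]
Since $S_{ii}\le p_i^2$ and $\vol_i\ge e^{-1/\sigma}p_i$, this function is continuous on the closure of the set of attainable $(p,S)$, and so it has a continuous extension.

\paragraph{Correlated Sampling.}
Let $P$ be the law of a sequence $(U_0,\dots,U_J)$ taking finitely many values, and let $P_i$ be the law of $(U_0,\dots,U_i)$. Attach an independent $\mathrm{Exp}(1)$ \emph{clock} $e_s$ to every finite string $s$. The \emph{sampler} starts from the empty string and repeatedly extends its current string $s$ by the symbol $u$ that minimizes $e_{su}/P(u\mid s)$. Its output has law $P$. This is the sequential sampler of Li and Anantharam \cite{li}, which goes back to Kleinberg and Tardos \cite{kt}. We include the estimate that we need.

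\begin{lemma}\label{lem:sampler}
Run the sampler for two laws $P$ and $Q$ with the same clocks. The outputs differ somewhere in positions $0,\dots,j$ with probability at most $2\sum_{i\le j}\|P_i-Q_i\|_1$.
\end{lemma}
\begin{proof}
Consider one step with conditional laws $p$ and $q$. If $p_u,q_u>0$, both runs choose $u$ with probability
\[
\Big(\sum_{u'}\max\{p_{u'}/p_u,\,q_{u'}/q_u\}\Big)^{-1}\ge\frac{\min\{p_u,q_u\}}{\sum_{u'}\max\{p_{u'},q_{u'}\}} .
\]
Summing over $u$ shows that they disagree with probability at most $\|p-q\|_1$. Both runs reach a given string $s$ with probability at most $\min\{P(s),Q(s)\}$, and
\[
\min\{P(s),Q(s)\}\,\|P(\cdot\mid s)-Q(\cdot\mid s)\|_1\le\sum_u|P(su)-Q(su)|+|P(s)-Q(s)|\le2\sum_u|P(su)-Q(su)| .
\]
Sum over all strings $s$ of length at most $j$.
\end{proof}

We also use the sampling theorem of Braverman and Rao \cite{br}. Suppose that one party knows a law $P$ on a finite set, the other knows a law $Q$ on the same set, and they share randomness. For any $\epsilon\in(0,1)$ there is a protocol in which the first party outputs a sample from $P$, and the second outputs the same element with probability at least $1-\epsilon$. Its expected length is $O(\mathrm{KL}(P\|Q)+\log(1/\epsilon)+1)$ bits.

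\subsection{Protocols and Their Inconsistency}

Fix a class $\cC_d$ with $1\le d\le\infty$, and fix $\epsilon\in(0,1/4]$. A pair $(X,Y)$ is \emph{admissible} if both spaces lie in $\cC_d$ and $\GW(X,Y)\le\epsilon$. In a \emph{protocol}, one party receives $X$ and the other receives $Y$. Both know the class and $\epsilon$, and they share an unlimited random seed that is independent of the inputs. They exchange messages, and then each outputs a labeling of its own space. Computation is unrestricted.

The protocol has \emph{budget} $b$ if the expected number of bits exchanged is at most $b$ on every admissible pair. Budget zero is separate clustering. The protocol is \emph{$\eta$-accurate} if, on every admissible pair, its outputs $Z$ and $Z'$ satisfy
\[
\E\,\Phi(X,Z)\le\min\Phi(X,\cdot)+\eta,\qquad \E\,\Phi(Y,Z')\le\min\Phi(Y,\cdot)+\eta .
\]
The mass mislabeled by a coupling and the \emph{inconsistency} of the two labelings are
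\[
\mis(\pi)=\tfrac12\sum_{v,v'}\pi(v,v')\|Z(v)-Z'(v')\|_1,\qquad \inc=\min\,\{\dis(\pi)+\mis(\pi)\} .
\]
The minimum is over all couplings and all renamings of the clusters of $Z'$. This is a fused Gromov--Wasserstein distance \cite{vayer}. It is small exactly when a near-isometry carries one partition approximately onto the other. Throughout, we write
\[
r(\epsilon,b)=\epsilon+\Big(\frac{\epsilon}{b+1}\Big)^\beta,\qquad
\Lambda=\begin{cases}\log(1/\epsilon)& \text{if } d<\infty,\\ \log(n/\epsilon)& \text{if } d=\infty.\end{cases}
\]

\begin{remark}
The closest use of a shared seed is replicable clustering \cite{esfandiari}, where both samples lie in one known ambient space. The guarantee for divide-and-conquer graph matching in \cite{lyzinski} assumes a block model and some known correspondences. Gromov--Wasserstein quantization \cite{chowdhury,beier-eckstein} studies the approximation of a space by its clusters, which does not make two partitions agree. The linear Gromov--Wasserstein distance \cite{lgw} matches each space separately to a reference, but the upper bound given there is the sum of the distances to that reference. Chakraborty et al.\ \cite{chakraborty} study the communication needed to decide approximate graph isomorphism. None of these works gives rates for the problem above.
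\end{remark}

\subsection{Anchored Profiles}\label{sec:anchors}

The distance profile of a point \cite{hur} is the distribution of its distances to all other points. We instead record its quantized distances to an ordered list of anchors. Anchors are a classical tool for approximate graph matching \cite{afk}, and partitions by a doubling number of random bits appear in \cite{aik,cjlw}.

Fix an integer $0\le J\le\log_2(1/\epsilon)$. An \emph{anchor list} $z$ contains $m_j=2^{\lceil\gamma j\rceil}$ points of $V$ at each level $j=0,\dots,J$. Each position at level $j$ carries $2^j/m_j$ independent uniform thresholds in $[0,1]$, taken from the seed. An anchor $t$ and one of its thresholds $\theta$ give a point $v$ the bit $\one\{A(v,t)>\theta\}$. The \emph{profile} $\varphi_j(v)$ lists the bits from levels $0,\dots,j$. It has fewer than $2^{j+1}$ bits and uses
\[
M_j=m_0+\dots+m_j\le7\cdot2^{\gamma j}
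\]
anchors. The fibers of $\varphi_j$ are the \emph{cells} of level $j$.

Let $\Omega$ be a fixed probability space that carries a family of clocks and two further uniform variables. For $\omega\in\Omega$, run the sampler with the clocks of $\omega$ on the law of $(\varphi_0(v),\dots,\varphi_J(v))$, where $v\sim a$. This selects nested cells. Use the first uniform variable to draw $x_z(\omega)$ from $a$ conditioned on the last cell. Then $x_z$ is a parametrization of $X$.

Let $W_j^z(\omega,\tilde\omega)$ be the weighted average of $A$ over the product of the level-$j$ cells selected by $\omega$ and $\tilde\omega$. It depends only on the first $M_j$ anchors and their thresholds. Finally, the seed supplies $T_j=2^jM_j$ independent \emph{tests} $(\omega,\tilde\omega,\theta)\in\Omega\times\Omega\times[0,1]$ at level $j$. The \emph{signature} $h_j(z)\in\{0,1\}^{T_j}$ lists the bits $\one\{W_j^z(\omega,\tilde\omega)>\theta\}$.

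For an anchor list $z'$ in $Y$, define $\varphi'_j$, $y_{z'}$, $W_j^{z'}$ and $h_j(z')$ in the same way, with the same thresholds and tests.

\section{Theory}\label{sec:theory}

The main step is to let the parties agree on a matching, although neither sees the other's space.

\begin{theorem}\label{thm:matching}
For every $1\le d\le\infty$, $\epsilon\in(0,1/4]$ and $b\ge0$, there is a protocol with budget $b$ in which the parties output parametrizations $x$ of $X$ and $y$ of $Y$ on $\Omega$ such that, on every admissible pair,
\[
\E\,\dis(\pi_{x,y})\le C\Lambda^8\,r(\epsilon,b).
\]
For $b=0$, both parties apply the same rule.
\end{theorem}

We first reduce to spaces of bounded size. If $d<\infty$, each party chooses a maximal set of points at mutual distances greater than $\epsilon$, and moves the mass of every point to a nearest chosen point. Each chosen point receives at least the mass of its ball of radius $\epsilon/2$, so there are at most $c_0^{-1}(2/\epsilon)^d$ of them. For $r\ge2\epsilon$, a new ball of radius $r$ receives the mass of the old ball of radius $r/2$. Hence \eqref{eq:standard} still holds, with $4^{-d}c_0$ in place of $c_0$.

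Distances change by at most $2\epsilon$, so the new spaces are within $5\epsilon$ of each other. Their parametrizations lift to the old spaces, using the second uniform variable of $\Omega$, at an extra distortion of at most $4\epsilon$. The theorem is trivial for $\epsilon>1/20$. After replacing $\epsilon$ by $5\epsilon$, we may therefore assume for every $d$ that both spaces have at most $n$ points and that $\log(n/\epsilon)\le C\Lambda$.

Define the row distance $\rho(u,v)=\sum_t a_t|A(u,t)-A(v,t)|$, and put $R=C_1\Lambda^2$ with $C_1$ large. Given the thresholds, call an anchor list \emph{good} if, for all $j\le J$, every cell of level $j$ has $\rho$-diameter at most $R2^{-j}$. The next lemma is where the dimension enters: about $2^{\gamma j}$ anchors give resolution $2^{-j}$.

\begin{lemma}\label{lem:good}
If the anchors are drawn independently from $a$, the list is good with probability at least $1-\epsilon$. Every good list satisfies $\|A^{x_z}-W_j^z\|_1\le2R2^{-j}$ for all $j\le J$.
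\end{lemma}
\begin{proof}
Fix $j$ and points $u,v$ with $\rho=\rho(u,v)>R2^{-j}$. Put $L=2^j/m_j$ and $g=|A(u,\cdot)-A(v,\cdot)|$. One anchor $t\sim a$ of level $j$, together with its thresholds, separates $u$ from $v$ with probability
\[
q=\E\big[1-(1-g(t))^L\big]\ge\tfrac12\E\min\{1,Lg(t)\}.
\]
If $Lg\le1$ everywhere, then $m_jq\ge2^j\rho/2\ge R/2$. This covers $d=\infty$, where $L=1$.

Otherwise $d<\infty$. Let $s=A(u,v)$. Then $g\le s$ and $Ls>1$, so $\min\{1,Lg\}\ge g/s$. This gives $q\ge\rho/(2s)$. It also gives $q\ge cs^d$ by \eqref{eq:standard}, because $g\ge s/2$ on the ball of radius $s/4$ about $u$. Take the geometric mean of the two bounds with weights $\gamma$ and $1-\gamma$. Since $d(1-\gamma)=\gamma$, we get $q\ge c\rho^\gamma$. As $\gamma\ge1/2$, it follows that $m_jq\ge c(2^j\rho)^\gamma\ge c\sqrt R$.

The list thus fails to be good with probability at most $n^2(J+1)e^{-c\sqrt R}$, which is at most $\epsilon$ for large $C_1$.

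For the second claim, let $u,v\sim a$ be independent, and resample them within their level-$j$ cells to obtain $\bar u,\bar v$. By Jensen's inequality, the norm is at most $\E|A(u,v)-A(\bar u,\bar v)|\le\E\rho(u,\bar u)+\E\rho(v,\bar v)$.
\end{proof}

Fix an admissible pair and a coupling $\pi$ with $\dis(\pi)\le\epsilon$. We call anchor lists $z,z'$ \emph{coupled} if their pairs of corresponding anchors are independent samples from $\pi$, independent of the thresholds and tests. Coupled lists are used only in the analysis. The point of the next lemma is that its bound does not grow with the number of anchors.

\begin{lemma}\label{lem:stable}
For coupled lists and every $j\le J$, we have $\E\|W_j^z-W_j^{z'}\|_1\le\delta$, where $\delta=C\Lambda^3\epsilon$.
\end{lemma}
\begin{proof}
Regard $A$, $A'$, $\rho$, $\varphi_i$ and $\varphi_i'$ as functions on the support of $\pi$. For a point drawn from $\pi$, each bit of its two profiles differs with probability $\dis(\pi)$. Hence
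\begin{equation}\label{eq:flip}
\E\,\pi\{\varphi_i\ne\varphi_i'\}\le2^{i+1}\epsilon .
\end{equation}
Given the anchors and thresholds, run the sampler on the laws of
\[
(\varphi_0(\zeta),\dots,\varphi_j(\zeta),\zeta)\quad\text{and}\quad(\varphi'_0(\zeta),\dots,\varphi'_j(\zeta),\zeta),\qquad\zeta\sim\pi .
\]
Use the clocks of $\omega$ in the first $j+1$ steps and fresh common clocks in the last step. Call the last symbols $\xi$ and $\xi'$. Each has law $\pi$. Given $\omega$, each has law $\pi$ conditioned on the level-$j$ cell that $\omega$ selects in the corresponding space.

Let $(\tilde\xi,\tilde\xi')$ be obtained in the same way from an independent $\tilde\omega$. Jensen's inequality and the triangle inequality give
\begin{equation}\label{eq:jensen}
\E\|W_j^z-W_j^{z'}\|_1\le\E|A(\xi,\tilde\xi)-A'(\xi',\tilde\xi')|
\le\epsilon+\E|A(\xi,\tilde\xi)-A(\xi',\tilde\xi')|\le\epsilon+2\,\E\rho(\xi,\xi').
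\end{equation}
The laws of the two sequences up to position $i\le j$ are at $\ell^1$ distance at most $2\pi\{\varphi_i\ne\varphi'_i\}$. The same holds for the full sequences with $i=j$. By Lemma \ref{lem:sampler} and \eqref{eq:flip},
\[
\Pr\{\varphi_i(\xi)\ne\varphi'_i(\xi')\}\le16\cdot2^i\epsilon,\qquad \Pr\{\xi\ne\xi'\}\le24\cdot2^j\epsilon .
\]
Applying \eqref{eq:flip} to $\xi'$ then gives $\Pr\{\varphi_i(\xi)\ne\varphi_i(\xi')\}\le18\cdot2^i\epsilon$. If $z$ is good, then
\[
\rho(\xi,\xi')\le\sum_{i=0}^jR2^{1-i}\,\one\{\varphi_i(\xi)\ne\varphi_i(\xi')\}+R2^{-j}\,\one\{\xi\ne\xi'\},
\]
as one sees by considering the first level at which $\xi$ and $\xi'$ are separated. By Lemma \ref{lem:good}, $\E\rho(\xi,\xi')\le\epsilon+C(j+2)R\epsilon$. Substitute this in \eqref{eq:jensen}.
\end{proof}

Signatures certify the quality of a matching for all good anchor lists at once, whether or not they are coupled.

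\begin{lemma}\label{lem:tests}
With probability at least $1-\epsilon$ over the tests, the following holds for all $j\le J$ and all good lists $z$ in $X$ and $z'$ in $Y$:
\begin{equation}\label{eq:certificate}
\dis(\pi_{x_z,y_{z'}})\le\frac{2\,d_H(h_j(z),h_j(z'))}{T_j}+5R2^{-j}.
\end{equation}
\end{lemma}
\begin{proof}
Fix the thresholds, $j$, $z$ and $z'$, and put $\mu=\|W_j^z-W_j^{z'}\|_1$. The Hamming distance between the signatures is binomial with parameters $T_j$ and $\mu$. If $\mu>R2^{-j}$, it is smaller than $\mu T_j/2$ with probability at most $e^{-\mu T_j/8}\le e^{-RM_j/8}$. At most $n^{2M_j}$ choices of anchors matter at level $j$. For large $C_1$, a union bound shows that $\mu\le2d_H/T_j+R2^{-j}$ holds for all choices and all levels, except with probability $\epsilon$. Now apply Lemma \ref{lem:good} to both spaces.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:matching}]
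We give two protocols.

\emph{Without communication.} Let $J=\lfloor\beta\log_2(1/\epsilon)\rfloor$. Given the thresholds and tests, let $P$ be the law of $(h_0(z),\dots,h_J(z))$ when the anchors are independent samples from $a$. The first party runs the sampler on $P$ with new clocks from the seed. It draws $z$ from its conditional law given the sampled signatures, and outputs $x_z$. The second party does the same in $Y$, with the corresponding law $Q$ and the same clocks.

Given the thresholds and tests, each list still consists of independent samples from the weights of its space. So, except with probability $3\epsilon$, both lists are good and \eqref{eq:certificate} holds. Coupled lists provide a coupling of $P$ and $Q$. Since $T_{l+1}\ge2T_l$, Lemma \ref{lem:stable} gives
\[
\E\|P_i-Q_i\|_1\le2\sum_{l\le i}T_l\delta\le4T_i\delta .
\]
By Lemma \ref{lem:sampler}, the sampled signatures differ at some level up to $j$ with probability at most $16T_j\delta$. Apply \eqref{eq:certificate} at the last level before the first disagreement, and use $\dis\le1$ if they disagree at level $0$. We obtain
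\[
\E\,\dis\le3\epsilon+\sum_{j=0}^J16T_j\delta\cdot5R2^{1-j}+5R2^{-J}\le CR\,(2^{\gamma J}\delta+2^{-J})\le C\Lambda^5\epsilon^\beta ,
\]
because $1-\gamma\beta=\beta$. Since $\beta\le2/3$, this proves the theorem for $b\le2C_2\Lambda^4$, where $C_2$ is the constant fixed below.

\emph{With communication.} We now use only level $J$, and write $T=T_J\le7\cdot2^{J/\beta}$. Given the thresholds and tests, let $P$ be the law of $h_J(z)$ for independent anchors in $X$. Let $Q$ be the corresponding law for $Y$ after each bit is flipped independently with probability $1/(T+1)$. For coupled lists, $P$ is a mixture of the point masses at $h_J(z)$, and $Q$ is a mixture of the noisy versions of $h_J(z')$. Joint convexity of relative entropy and Lemma \ref{lem:stable} give
\[
\E\,\mathrm{KL}(P\|Q)\le\E\,d_H(h_J(z),h_J(z'))\log(T+1)+T\log(1+1/T)\le T\delta\log(T+1)+1 .
\]
The parties run the Braverman--Rao protocol with error $\epsilon$. Its expected length is at most $C_2\Lambda^4(1+\epsilon2^{J/\beta})$, for a constant $C_2$.

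The first party obtains $h\sim P$, draws $z$ conditionally on $h_J(z)=h$, and outputs $x_z$. The second party obtains a string $\hat h$. Among its good lists it picks a list $z'$ that minimizes $d_H(h_J(z'),\hat h)$, and it outputs $y_{z'}$. If it has no good list, it picks any list.

For the analysis, draw $z''$ so that $z$ and $z''$ are coupled. Except with probability $4\epsilon$, both $z$ and $z''$ are good, \eqref{eq:certificate} holds, and $\hat h=h$. In that case $d_H(h_J(z),h_J(z'))\le d_H(h_J(z),h_J(z''))$, and the right-hand side has mean at most $T\delta$. Hence
\[
\E\,\dis\le4\epsilon+2\delta+5R2^{-J}.
\]
For $b>2C_2\Lambda^4$, take the largest $J\le\log_2(1/\epsilon)$ with $C_2\Lambda^4\epsilon2^{J/\beta}\le b/2$. The budget is then respected, and $2^{-J}\le C(\epsilon+(\Lambda^4\epsilon/b)^\beta)$. This completes the proof.
\end{proof}

\section{Simultaneous Clustering from a Matching}\label{sec:rounding}

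We next convert two parametrizations into consistent partitions, with no further communication. The procedure combines partitions induced by a sample \cite{ggr,fk} with rounding by a shared random offset \cite{ilps}. It has two parameters, $q\in\mathbb N$ and $\tau>0$. Each party performs the following steps with a fresh part of the seed.
\begin{enumerate}
\item Read independent points $\omega_1,\dots,\omega_q\in\Omega$ and uniform thresholds $\theta_1,\dots,\theta_q$. Assign each point $v$ to the cell $\psi(v)=(\one\{K(v,x(\omega_s))>\theta_s\})_{s\le q}\in\{0,1\}^q$.
\item Form the \emph{summary} $\Sigma$, which lists the $2^q$ cell masses and the $4^q$ weighted sums of $K$ over pairs of cells.
\item Read $U$ uniformly from $[0,1]$, and round every coordinate of $\Sigma$ to $\tau\lfloor\Sigma/\tau+U\rfloor$.
\item For a labeling of the cells, $(p,S)$ is determined by the summary. Choose a labeling of $\{0,1\}^q$ that minimizes $f(p,S)$ computed from the rounded summary, breaking ties by a fixed rule. Give each point the label of its cell.
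\end{enumerate}

\begin{proposition}\label{prop:rounding}
For every criterion and every $\eta>0$, there are $q$, $\tau$ and $C$ with the following property. For any two spaces, and any parametrizations $x,y$ of them on a common probability space, each output is within $\eta$ of optimal in expectation, and
\[
\E\,\mis(\pi_{x,y})\le C\,\dis(\pi_{x,y}).
\]
\end{proposition}
\begin{proof}
Write $\pi=\pi_{x,y}$, and let $L$ be the Lipschitz constant of $F$. For a pair of points drawn from $\pi$, each bit of $\psi$ and $\psi'$ differs with probability at most $L\,\dis(\pi)$. Thus $\E\,\pi\{\psi\ne\psi'\}\le qL\,\dis(\pi)$. Moreover,
\[
\|\Sigma-\Sigma'\|_1\le6\,\pi\{\psi\ne\psi'\}+L\,\dis(\pi),
\]
and the rounded summaries differ with conditional probability at most $\|\Sigma-\Sigma'\|_1/\tau$. If they agree, the parties label the cells identically, so $\mis(\pi)\le\pi\{\psi\ne\psi'\}$. This proves the bound on $\mis$.

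For accuracy, regard $K$ as an operator on $L^2(a)$, and let $\mathsf P$ be the projection that averages over cells. The functions $g_s=\one\{K(\cdot,x(\omega_s))>\theta_s\}$ are independent and identically distributed. Put $G=\E[g_1\otimes g_1]$ and $\hat G=q^{-1}\sum_sg_s\otimes g_s$, so that $\E\|G-\hat G\|_{\mathrm{HS}}^2\le1/q$. Jensen's inequality in $\theta_1$ gives $\|Ku\|^2\le\langle u,Gu\rangle$ for every $u\in L^2(a)$. If $\mathsf Pu=0$, then $\langle u,\hat Gu\rangle=0$. Therefore $s_q=\|K(I-\mathsf P)\|_{\mathrm{op}}$ satisfies $\E s_q^2\le q^{-1/2}$.

Let $Z^\star$ be an optimal labeling. The labeling $\mathsf PZ^\star$ is constant on cells and has the same masses. Its block sums differ from those of $Z^\star$ by at most $\|K-\mathsf PK\mathsf P\|_{\mathrm{op}}\le2s_q$. Rounding changes each entry of $(p,S)$ by at most $4^q\tau$, which we take to be at most one. Let $w$ be the modulus of continuity of $f$ on $[-1,2]^{k+k^2}$ in the maximum norm. The output exceeds the optimum by at most $w(2s_q)+2w(4^q\tau)$. Choose first $q$ large and then $\tau$ small.
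\end{proof}

Combining Theorem \ref{thm:matching} and Proposition \ref{prop:rounding} gives the upper bound.

\begin{theorem}\label{thm:upper}
Fix $1\le d\le\infty$, a number of clusters $k$, a criterion and $\eta>0$. For all $\epsilon\in(0,1/4]$ and $b\ge0$, there is an $\eta$-accurate protocol with budget $b$ such that $\E\,\inc\le C\Lambda^8r(\epsilon,b)$ on every admissible pair.
\end{theorem}

The cluster names already agree in this protocol, so no matching step follows. For $b=0$ the same rule can be applied separately to any number of spaces, and the bound holds for each admissible pair among them.

Proposition \ref{prop:rounding} also applies to any given coupling $\pi$, such as a LapOT plan, by taking $\Omega=V\times V'$ with law $\pi$. It then guarantees consistency in terms of the distortion of that plan. With an optimal coupling, it shows that joint clustering attains $\E\,\inc\le C\epsilon$.

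\section{Lower Bounds}\label{sec:lower}

In this section the criterion is the normalized cut with $k=2$ and $K=e^{-A/\sigma}$.

\begin{theorem}\label{thm:lower}
For every $\sigma>0$ and $1\le d\le\infty$, there are $\eta_0,c,n_0>0$ such that the following holds. Let $\epsilon\in(0,1/4]$ and $b\ge0$. If $d=\infty$, assume that $n\ge\max\{n_0,(b+1)/\epsilon\}$. Put
\[
t=\Big(\frac{\epsilon}{b+1}\Big)^\beta\ \text{ if } d<\infty,\qquad
t=\min\Big\{1,\sqrt{\frac{\epsilon\log n}{b+1}}\Big\}\ \text{ if } d=\infty .
\]
For every $\eta_0$-accurate protocol with budget $b$, there is an admissible pair of metric spaces on which, with probability at least $1/2$, every coupling and every renaming of the clusters satisfy
\[
\dis(\pi)\ge ct\qquad\text{or}\qquad\mis(\pi)\ge1/10 .
\]
\end{theorem}

The hard spaces have three similar parts, and a good two-way cut must single out one of them. The parts differ only in a fine pattern that is costly to identify. This pattern combines the gadgets of Cai, F\"urer and Immerman \cite{cfi}, whose robust form was studied in \cite{owwz}, with the quotients by error-correcting codes of Khot and Naor \cite{kn}. Deriving a communication bound from the spectrum of a noise operator follows \cite{ak}.

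\paragraph{Three Parts.}
Suppose that a space is divided into three parts. For a labeling $Z$, let $z_s$ be the weighted average of $Z_1$ over part $s$. We say that $Z$ \emph{isolates} part $s$ if $z\in[0,1]^3$ is within $1/100$, in the maximum norm, of the indicator vector of $s$ or of its complement.

\begin{lemma}\label{lem:isolate}
There are $\kappa\in(0,1/50)$ and $\eta_0>0$, depending only on $\sigma$, with the following property. Suppose that the parts have masses within $\kappa$ of $1/3$, that distances inside a part are at most $23\kappa$, and that distances between parts are at least $1-2\kappa$. Then every labeling within $100\eta_0$ of optimal isolates a part.
\end{lemma}
\begin{proof}
Put $\alpha=e^{-1/\sigma}$, and let $\bar z$ be the mean of the $z_s$. When both clusters have positive mass, the normalized cut is $S_{12}(1/\vol_1+1/\vol_2)$. For $\kappa=0$ it equals
\[
\Phi_0(z)=\frac{1}{\alpha+(1-\alpha)/3}\Big(\alpha+(1-\alpha)\frac{\sum_sz_s(1-z_s)}{9\bar z(1-\bar z)}\Big).
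\]
This extends continuously by the value $1$ at $\bar z\in\{0,1\}$, which is the value for a labeling with an empty cluster. Its minimizers on $[0,1]^3$ are exactly the six nonconstant $0$--$1$ vectors. For small $\kappa$, the masses of the parts and the entries of $K$ change by factors $1+O(\kappa)$. So $|\Phi-\Phi_0(z)|=O(\kappa)$ uniformly, and the claim follows by compactness.
\end{proof}

By Markov's inequality, each output of an $\eta_0$-accurate protocol isolates a part of such a space with probability at least $0.99$.

\paragraph{A Rigid Background.}
The next lemma combines the asymmetry of random graphs \cite{er} with an argument of Pikhurko \cite{pikhurko}.

\begin{lemma}\label{lem:rigid}
For all large $m$, there is a symmetric $0$--$1$ matrix $H$ on $[m]$ with zero diagonal such that every coupling $\mu$ of the uniform measure with itself satisfies $\mu\{(i,i'):i\ne i'\}\le40\,\dis_H(\mu)$. Here $\dis_H$ is the distortion with $A=A'=H$.
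\end{lemma}
\begin{proof}
Let $H$ be a uniformly random graph. A permutation $g$ that moves $r$ vertices moves at least $r(m-2)/2$ unordered pairs. From its cycles on pairs we can select at least $r(m-2)/6$ disjoint couples $\{e,ge\}$. The events $H(e)\ne H(ge)$ for these couples are independent and have probability $1/2$. Fewer than a quarter of them occur with probability at most $e^{-r(m-2)/48}$. At most $m^r$ permutations move $r$ vertices. For large $m$, some $H$ therefore satisfies $\|H-H^{g,g}\|_1\ge r/(13m)$ for all $g$, where $H^{g,g'}(i,j)=H(gi,g'j)$ and the norm is normalized by $m^2$.

By Birkhoff's theorem, $\mu$ is the mean of the couplings given by a random permutation. Let $g,g',g''$ be independent copies of it, so that $\dis_H(\mu)=\E\|H-H^{g,g'}\|_1$. Then
\[
\E\|H-H^{g,g}\|_1\le\E\|H-H^{g,g'}\|_1+\E\|H^{g'',g'}-H^{g'',g}\|_1\le3\,\dis_H(\mu),
\]
because permuting the rows of two matrices in the same way does not change their distance.
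\end{proof}

\paragraph{The Hidden Pattern.}
We use two standard facts about binary linear codes, with one absolute constant $\delta_0>0$.
\begin{itemize}
\item[(i)] For all large $N$ divisible by $6$, there are triples $\{u_1(j),u_2(j),u_3(j)\}$ of distinct elements of $[N/2]$, for $j\in[N]$, with the following property \cite{gallager}. Let $\Gamma\subset\F_2^N$ be the code of those sets of triples that cover every element an even number of times. Then $\Gamma$ has minimum weight at least $\delta_0N$. Its dimension is at least $N/2$.
\item[(ii)] For every $D\ge1$, there is a code $\Gamma'\subset\F_2^D$ of dimension at least $D/2$ and minimum weight at least $\delta_0D$. This is the Gilbert--Varshamov bound. For $D=1$ we take $\Gamma'=\F_2$.
\end{itemize}
Let $\mathcal U\subset\F_2^{N\times D}$ be the space of matrices whose rows have the form
\[
s_{u_1(j)}+s_{u_2(j)}+s_{u_3(j)}+c_j,\qquad s_u\in\F_2^D,\quad c_j\in\Gamma'^\perp .
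\]
Its dual $\mathcal U^\perp$ consists of the matrices with columns in $\Gamma$ and rows in $\Gamma'$. This tensor product code has dimension at least $ND/4$ and minimum weight at least $\delta_0^2ND$.

For $g\in\F_2^{N\times D}$ with rows $g_j$, define a graph $G_g$ whose points are grouped into $m=3ND/2$ \emph{types}.
\begin{itemize}
\item A \emph{variable type} $(u,l)\in[N/2]\times[D]$ contains the two points $(u,l,e)$ with $e\in\F_2$.
\item A \emph{constraint type} $(j,r)\in[N]\times[D]$ contains the points $(j,r,\alpha)$, where $\alpha=(\alpha_1,\alpha_2,\alpha_3)\in(\F_2^D)^3$ and $\alpha_1+\alpha_2+\alpha_3\in g_j+\Gamma'^\perp$.
\end{itemize}
Join $(j,r,\alpha)$ to $(u_i(j),l,\alpha_{i,l})$ for all $i\le3$ and $l\le D$. Each type has mass $1/m$, spread uniformly over its points.

\begin{lemma}\label{lem:gadget}
Among the couplings of $G_g$ and $G_{g'}$ that preserve types, the least distortion of the adjacency matrices is
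\[
\frac{8}{9N^2D}\,d_H(g+g',\mathcal U),
\]
and it is attained by a bijection.
\end{lemma}
\begin{proof}
On a variable type $(u,l)$, the coupling is a mixture of the two maps $e\mapsto e+s_{u,l}$. All edges join variable types to constraint types, so the distortion is affine in the mixing probabilities. We may therefore fix the vectors $s_u$. The distortion is then
\[
\frac2{m^2}\sum_{j,r}\E\sum_{i=1}^3d_H(\alpha_i+s_{u_i(j)},\alpha_i'),
\]
where $(\alpha,\alpha')$ follows the coupling on the type $(j,r)$. The inner sum is at least the weight of a lightest vector $e_j$ in the coset $g_j+g'_j+\sum_is_{u_i(j)}+\Gamma'^\perp$. Equality holds for the bijection that adds $s_{u_i(j)}$ to each $\alpha_i$ and also adds $e_j$ to $\alpha_3$. Minimizing over $s$ gives $(2D/m^2)\,d_H(g+g',\mathcal U)$.
\end{proof}

\paragraph{The Hard Spaces.}
Number the types $1,\dots,m$, and take $H$ from Lemma \ref{lem:rigid}. For $\mathbf g=(g^0,g^1,g^2)$, let $X_{\mathbf g}$ have the three parts $G_{g^0},G_{g^1},G_{g^2}$, each of mass $1/3$. Points in different parts are at distance $1$. Distinct points $v,\tilde v$ in the same part, with types $i,\tilde\imath$, are at distance
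\begin{equation}\label{eq:metric}
\kappa\lambda\Big(8\big\lceil|i-\tilde\imath|^{1/d}\big\rceil+4+2H(i,\tilde\imath)+\one\{v\text{ is adjacent to }\tilde v\}\Big).
\end{equation}
For $d<\infty$, we take $D=1$ and $\lambda=m^{-1/d}$. For $d=\infty$, we take $D=\lfloor\frac1{12}\log_2n\rfloor$ and $\lambda=1$, and we omit the first term. The first term is a pseudometric and the remaining terms add up to a number in $[4,7]$, so this defines a metric. Each part has diameter at most $23\kappa$.

For $d<\infty$, the space lies in $\cC_d$. Indeed, each type has at most four points, so each point has mass at least $\lambda^d/12$. This gives \eqref{eq:standard} for $r\le\lambda$. For $\lambda<r\le1$, the ball of radius $r$ contains every type in the same part with $|i-\tilde\imath|\le(r/\lambda)^d$, and these types have total mass at least $r^d/3$.

Applying the bijection of Lemma \ref{lem:gadget} in each part gives
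\begin{equation}\label{eq:close}
\GW(X_{\mathbf g},X_{\mathbf g'})\le\frac{\lambda}{N^2D}\sum_sd_H(g^s+g'^s,\mathcal U).
\end{equation}
Call $(\mathbf g,\mathbf g')$ \emph{separated} if $d_H(g^s+g'^{s'},\mathcal U)\ge ND/50$ whenever $s\ne s'$.

\begin{lemma}\label{lem:far}
Suppose that $(\mathbf g,\mathbf g')$ is separated, and that labelings of $X_{\mathbf g}$ and $X_{\mathbf g'}$ isolate parts with different indices. Then every coupling with $\dis(\pi)<\kappa\lambda/(180000N)$ has $\mis(\pi)\ge1/10$, under either naming of the clusters.
\end{lemma}
\begin{proof}
The \emph{pattern} of a pair of points records whether they lie in the same part and, if they do, their entry of $H$ and their adjacency. By \eqref{eq:metric}, pairs with different patterns have distances that differ by at least $\kappa\lambda$. So the probability $e$ under $\pi\otimes\pi$ that the patterns differ satisfies $e<1/(180000N)$.

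Let $B_{ss'}$ be three times the mass that $\pi$ sends from part $s$ to part $s'$. The matrix $B$ is doubly stochastic. The relation of lying in the same part differs with probability $\frac23-\frac29\sum B_{ss'}^2$. By Birkhoff's theorem, $\sum B_{ss'}^2\le\sum_sB_{s,\chi(s)}$ for some permutation $\chi$ of the parts. Hence $\pi$ violates $\chi$ on mass at most $3e/2$.

Remove this mass and recouple it in accordance with $\chi$. The patterns now differ with probability at most $4e$. Conditioning on part $s$ gives a coupling of $G_{g^s}$ and $G_{g'^{\chi(s)}}$ under which they differ with probability at most $36e$. By Lemma \ref{lem:rigid}, this coupling changes the type on mass at most $1440e$. Recoupling that mass gives a type-preserving coupling whose adjacency distortion is at most $36e+2880e<1/(60N)$.

If $\chi(s)\ne s$, separation and Lemma \ref{lem:gadget} force this distortion to be at least $8/(450N)>1/(60N)$. So $\chi$ is the identity. Under either naming, the two hard labelings that isolate different parts disagree on an entire part. Therefore $\mis(\pi)\ge\frac13-\frac2{100}-\frac32e\ge\frac1{10}$.
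\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $w=C_3(b+1)$, with $C_3$ a large absolute constant. Let $N$ be the smallest multiple of $6$ that exceeds a large absolute constant and satisfies $300w\lambda/(N^2D)\le\epsilon$.

For $d<\infty$, the number $N^{2+1/d}$ is of order $(b+1)/\epsilon$. For $d=\infty$, the number $N$ is of order $\max\{1,\sqrt{(b+1)/(\epsilon D)}\}$. In both cases $\lambda/N\ge ct$. For $d=\infty$, the hard spaces have at most $3m8^D\le Cn^{3/4}\log n\le n$ points, provided $n_0$ is large.

Draw $\mathbf g$ uniformly, and put $\mathbf g'=\mathbf g+\mathbf u+\mathbf e$. Here $\mathbf u$ is uniform in $\mathcal U^3$, and $\mathbf e$ has independent Bernoulli entries with mean $\theta=\min\{1/2,w/(ND)\}$. The weight of $\mathbf e$ is at most $300w$ with probability at least $0.99$, and in that case \eqref{eq:close} shows that the pair is admissible. For $s\ne s'$, the matrix $g^s+g'^{s'}$ is uniform. We have $|\mathcal U|\le2^{3ND/4}$, and a Hamming ball of radius $ND/50$ has at most $2^{0.15ND}$ elements. Hence the pair is admissible and separated with probability at least $0.98$.

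Give $X_{\mathbf g}$ to the first party. Draw $\chi$ uniformly from $\mathbb Z_3$, and give $X_{\mathbf g''}$ to the second party, where $g''^{\,s+\chi}=g'^s$. This is $X_{\mathbf g'}$ with its parts renamed. Call a run \emph{successful} if it ends within $b'=\lceil100(b+1)\rceil$ bits and the parties isolate parts $s$ and $s+\chi$, respectively, for some $s$.

We claim that success has probability at most $0.35$. The Fourier coefficient of the law of $\mathbf u+\mathbf e$ at $\xi$ vanishes unless $\xi\in(\mathcal U^\perp)^3$, in which case it is $(1-2\theta)^{|\xi|}$. For $\xi\ne0$, it therefore lies in $[0,e^{-2\delta_0^2w}]$. By Parseval's identity, any two sets $E,E'$ satisfy
\begin{equation}\label{eq:rectangle}
\big|\Pr\{\mathbf g\in E,\ \mathbf g'\in E'\}-\Pr\{\mathbf g\in E\}\Pr\{\mathbf g'\in E'\}\big|\le e^{-2\delta_0^2w}.
\end{equation}
Fix all the randomness of the protocol, and fix $\chi$. The successful inputs form a disjoint union of at most $3\cdot2^{b'+1}$ product sets, one for each transcript and each $s$. If $\mathbf g'$ were independent of $\mathbf g$, then $\chi$ would be independent of both inputs, and success would have probability at most $1/3$. By \eqref{eq:rectangle}, the true probability is at most $\frac13+3\cdot2^{b'+1}e^{-2\delta_0^2w}$. This is at most $0.35$ for large $C_3$.

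On an admissible pair, the protocol ends within $b'$ bits and both outputs isolate a part with probability at least $0.97$. So, with probability at least $0.98\cdot0.97-0.35>1/2$, the pair is admissible and separated, and the parties isolate parts that do not correspond. By averaging, some admissible separated pair has this outcome with probability at least $1/2$. Lemma \ref{lem:far} completes the proof.
\end{proof}

The upper and lower bounds now meet.

\begin{corollary}\label{cor:law}
Consider the two-way normalized cut with $K=e^{-A/\sigma}$, and fix $0<\eta\le\eta_0$ and $1\le d\le\infty$. Let $\epsilon\in(0,1/4]$ and $b\ge0$. If $d=\infty$, assume that $n\ge\max\{n_0,\epsilon^{-2}\}$. Then
\[
c\,r(\epsilon,b)\le\inf_{\text{protocols}}\ \sup_{\text{admissible pairs}}\E\,\inc\le C\Lambda^8\,r(\epsilon,b),
\]
where the infimum is over $\eta$-accurate protocols with budget $b$.
\end{corollary}
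\begin{proof}
The upper bound is Theorem \ref{thm:upper}. The uniform two-point spaces with distances $1$ and $1-2\epsilon$ are at distance exactly $\epsilon$, so $\inc\ge\epsilon$ on that pair. The second term of $r(\epsilon,b)$ is at least $\epsilon$ only when $b+1\le\epsilon^{-\gamma}$, and in that range Theorem \ref{thm:lower} applies.
\end{proof}

Finally, the shared seed cannot be dispensed with. The obstruction is topological, like the one to continuous canonicalization in \cite{dym}.

\begin{proposition}\label{prop:noseed}
There is $c>0$, depending only on $\sigma$, with the following property. Consider an $\eta_0$-accurate protocol with budget zero whose parties are deterministic or use independent randomness. For every $\epsilon\in(0,1/4]$, it has $\E\,\inc\ge c$ on some admissible pair of three-point metric spaces.
\end{proposition}
\begin{proof}
For $\phi\in[0,2\pi]$, let $X_\phi$ have the points $s\in\mathbb Z_3$. Point $s$ has mass $(1+\kappa\sin(\phi+2\pi s/3))/3$, and the other two points are at distance $1-\kappa(1+\cos(\phi+2\pi s/3))$ from each other. Lemma \ref{lem:isolate} applies with single points as parts.

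A coupling of $X_\phi$ with itself that has zero distortion is a mass-preserving isometry. It must be the identity, because the mass of $s$ and the length of the opposite side determine $s$. By compactness, there is $c'>0$ such that $\inc\ge c'$ whenever $\phi$ and $\phi'$ are close enough and the labelings of $X_\phi$ and $X_{\phi'}$ isolate different points.

Suppose that $\E\,\inc<c'/100$ on all admissible pairs. For close $\phi$ and $\phi'$, the parties then isolate the same point with probability at least $0.97$. Their outputs are independent, so there is one point that each of them isolates with probability greater than $1/2$. This point $s(\phi)$ is locally constant in $\phi$, and hence constant. But $X_{2\pi/3}$ is $X_0$ with its points cyclically renamed. The same argument for the pair $(X_0,X_{2\pi/3})$ gives $s(2\pi/3)+1=s(0)$, a contradiction.
\end{proof}

\paragraph{Discussion.}
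These results make the premise of \cite{source} quantitative. Separate clustering without a shared seed can fail however close the inputs are. With a shared seed it succeeds, but it loses a power of $\epsilon$ against joint clustering. For unrestricted graphs the loss can be total: at fixed $\epsilon$ and $b$, Theorem \ref{thm:lower} gives constant inconsistency once $n$ is large enough.

Several limitations remain. The protocols enumerate anchor lists, which takes time exponential in a power of $1/\epsilon$. The constant in Proposition \ref{prop:rounding} is exponential in $q$, and the output labels may be fractional. We have treated only the $1$-Gromov--Wasserstein distance and have not optimized the logarithms. The hard instances are abstract metric spaces, so better exponents may hold for Euclidean point clouds or for geodesic distances on smooth surfaces.

\end{document}
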